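# Resolvent-based Construction of DC Decompositions with Approximation Guarantees for Markov Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

The convex-concave procedure needs a difference of convex decomposition (dcd) of its objective, preferably one of small curvature. Murti, Kashyap and Bhattacharyya (2024) construct dcds of polynomials over polytopes by linear and semidefinite programming. They prove that their programs are feasible, but do not bound the distance from the optimum. We give a polynomial-time construction with such a bound for every polynomial of fixed degree and every full-dimensional polytope. For pairwise Markov random fields in $n$ variables on a cube, its curvature is within $O(\log n)$ of the optimum over all smooth dcds, on every graph. The earlier programs lose a factor $\tilde\Omega(\sqrt n)$ at every fixed level. For cliques of size three, we rule out a polylogarithmic guarantee unless NP has randomized quasi-polynomial algorithms.

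## 1 INTRODUCTION

Maximum a posteriori inference in a continuous Markov random field (MRF) with polynomial potentials amounts to minimizing a polynomial $f$. Wang et al. (2014) showed that the convex-concave procedure (CCCP) of Yuille and Rangarajan (2003) does this well. The procedure starts from a dcd, that is, a convex function $h$ for which $f+h$ is also convex. Its convergence bounds improve as the curvature of the decomposition decreases (Khamaru and Wainwright, 2018).

Finding a dcd of least curvature is NP-hard (Ahmadi and Hall, 2018), so existing methods optimize over dcds that have an algebraic certificate. Over a polytope, Murti et al. (2024) measure curvature by the largest trace of the Hessian. Their main results (their Theorems 6 and 8) state that a semidefinite program, SDP-Local, and a linear program, DD-Local, return some dcd at a sufficiently high level. We know of no approximation guarantee for these or other constructions beyond degree two.

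In this work we supply one. Let $f$ have fixed degree $d$, with at most $k$ variables in each monomial and at most $D$ neighbors for each variable. Let $\Theta\ge1$ measure how far the polytope is from a cube. Our contributions are as follows.

1. Our main result, Theorem 6 (Res-Local), constructs in polynomial time a polynomial dcd whose curvature is within a factor
$$O\big(\Theta^{d-2}D^{(k-2)/2}\min\{\sqrt D,\log n\}\big)$$
of the optimum. On a cube, this is $O(\log n)$ for all pairwise MRFs and $O(1)$ for bounded $D$. The exponent of the running time does not depend on $d$.

2. Theorem 9 shows that SDP-Local and DD-Local lose $\tilde\Omega(n^{(k-1)/2})$ on the cube at every fixed level. Res-Local therefore improves their worst-case ratio by $\tilde\Omega(\sqrt n)$ for every $k\ge2$. For pairwise quartics, it improves by the same factor on every method that preserves the degree.

3. The guarantee is proved against the largest nuclear norm of the Hessian of $f$. Theorem 8 shows that, for pairwise MRFs, no method can improve the factor $\log n$ in this comparison.

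4. Theorem 7 shows that every bounded polynomial of fixed degree on the cube has a dcd of polylogarithmic curvature. We use this in Theorem 10 to prove that, for $k=3$, even the ratio $2^{(\log n)^{1-\epsilon}}$ is hard to achieve.

## 2 NOTATION

We take $n,d\ge2$, and $\log$ has base two. The symbol $C_d$ denotes a constant depending only on $d$, which may change between occurrences. The cube $[-1,1]^n$ is $Q$, with dimension given by the context. We write $H_f$ for the Hessian and $\Delta f=\operatorname{Tr}H_f$.

For vectors, $|x|$ is the Euclidean norm and $x\circ y$ is the entrywise product. The vector $\varepsilon$ consists of independent uniform signs. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_*$ is the nuclear norm. For symmetric $A$, we put $|A|=(A^2)^{1/2}$.

A tensor $T$ is identified with its multilinear form. We write $\|T\|_1$ for the sum of its absolute entries, and
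$$\|T\|_Q=\max_{v^{(1)},\dots,v^{(m)}\in Q}|T(v^{(1)},\dots,v^{(m)})|.$$

## 3 BACKGROUND

This section defines the problem and states the published results we use. Appendix A discusses related work and the origin of the techniques.

### 3.1 Polynomial Potentials over Polytopes

A polynomial has *order* $k\ge2$ if each monomial contains at most $k$ distinct variables. Pairwise MRFs have order two, whatever their degree. Two variables are *neighbors* if they share a monomial, and $D\ge1$ bounds the number of neighbors of a variable. The number of monomials of $f$ is $\|f\|_0$.

The domain is a bounded, full-dimensional polytope $\Gamma=\{x:a_i^\top x+b_i\ge0\text{ for all }i\}$. Its *aspect ratio* $\Theta$ is the least number such that
$$c+rQ\subseteq\Gamma\subseteq c+\Theta rQ$$
for some $c$ and $r>0$. Uniform box constraints give $\Theta=1$.

### 3.2 DC Decompositions and Their Curvature

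**Definition 1.** A $C^2$ function $h$ is a *dcd* of $f$ on $\Gamma$ if $h$ and $f+h$ are convex on $\Gamma$. Its *curvature* is
$$\kappa(h)=\max_{x\in\Gamma}\operatorname{Tr}\big(H_h(x)+H_{f+h}(x)\big).$$
The infimum over all dcds is $\kappa^*$.

Restricting to polynomial dcds leaves $\kappa^*$ unchanged: approximate $h$ in $C^2$ and add a small multiple of $|x|^2$. The number $\kappa(h)$ bounds the Lipschitz constant of $\nabla(f+h)$, which governs the convergence bound for the CCCP.

Following Veselý and Zajíček (1989), we say that $s$ *controls* $f$ if $s+f$ and $s-f$ are convex. Then $s$ is convex, $h=(s-f)/2$ is a dcd, and $\kappa(h)=\max_\Gamma\Delta s$. Every dcd arises this way. The triangle inequality gives
$$\nu:=\max_{x\in\Gamma}\|H_f(x)\|_*\le\kappa^*. \tag{1}$$

Murti et al. minimize the one-sided quantity $\rho(h)=\max_\Gamma\Delta h$, with infimum $\rho^*$. This infimum is zero exactly when $f$ is convex on $\Gamma$, which is NP-hard to decide (Ahmadi and Hall, 2020). Approximating $\rho^*$ within any factor is thus NP-hard, so we count both convex parts. The two objectives satisfy
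$$\rho(h)\le\kappa(h)\le2\rho(h)+\max_\Gamma\Delta f\le2\rho(h)+\kappa^*. \tag{2}$$
In particular, $\rho(h)\le R\rho^*$ implies $\kappa(h)\le(2R+1)\kappa^*$. Our lower bounds on approximation ratios therefore hold for $\rho$ as well.

### 3.3 Handelman-based Constructions

**Definition 2.** A dcd $h$ has *Handelman level* $r\ge1$ if every diagonal entry of $H_h$ and $H_{f+h}$ is a nonnegative combination of products of at most $r$ facet functions $a_i^\top x+b_i$.

Every feasible point of SDP-Local or DD-Local with degree parameter $d'$ has level $d'$. For SDP-Local, take the diagonals of the positive semidefinite coefficient matrices. For DD-Local, average constraints (15) and (16) of Murti et al., sum over $j\ne i$, and add their constraint (14).

### 3.4 Results Used in the Proofs

We state the first two results in their dual forms.

**Theorem 1** (Grothendieck; see Alon and Naor, 2006). *Let $M$ be a real matrix and $B=\frac12\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}$. There is a diagonal $\Lambda\succeq\pm B$ with $\operatorname{Tr}\Lambda\le2\|M\|_Q$.*

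**Theorem 2** (Lust-Piquard and Pisier, 1991). *There is an absolute constant $c_0$ such that, for real symmetric matrices $A_l$ and $U_l$,*
$$\sum_l\operatorname{Tr}(A_lU_l)\le c_0\Big\|\sum_lU_l^2\Big\|^{1/2}\,\mathbb E\Big\|\sum_l\varepsilon_lA_l\Big\|_*.$$

**Theorem 3** (Burkholder, 1984). *Let $Y_0,\dots,Y_J$ be the initial value and the increments of a real martingale, and let $\sigma_j\in[-1,1]$ be predictable. For $q\ge2$, we have $\|\sum_j\sigma_jY_j\|_{L^q}\le(q-1)\|\sum_jY_j\|_{L^q}$.*

**Theorem 4** (Håstad and Venkatesh, 2004; Khot and Naor, 2008). *Fix $\epsilon>0$. For symmetric 3-tensors $T$ that vanish on repeated indices, approximating $\max_{x\in\{\pm1\}^n}T(x,x,x)$ within $2^{(\log n)^{1-\epsilon}}$ is NP-hard under quasi-polynomial-time reductions. This maximum is within an absolute constant factor of $\|T\|_Q$.*

## 4 CONSTRUCTION OF DC DECOMPOSITIONS WITH SMALL CURVATURE

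We first decompose quadratic forms in monomials, and then reduce general polynomials to this case and two simpler ones. Complete proofs are in Appendix B.

### 4.1 Constructing dcds from Resolvents

**Lemma 1.** *For $N\ge1$ there are $2N$ explicit rational nodes $t_l\in[-\frac14,\frac14]$ and rational weights $w_l$ such that $\sum_l|w_l|\le4\pi N$ and $p'(0)=\sum_lw_lp(t_l)$ for every polynomial $p$ of degree at most $2N$.*

**Theorem 5.** *Let $z(x)$ be a vector of monomials of degrees between $1$ and $d$ in $n$ variables. Let $B$ be symmetric, and let $\Lambda\succ0$ be diagonal with $\Lambda\succeq\pm B$. Then $F=z^\top Bz$ is controlled on $Q$ by an explicit polynomial $s$ of degree $O(d\log n)$ with*
$$\max_Q\Delta s\le C_d\log n\cdot\operatorname{Tr}\Lambda.$$
*Evaluating $s$ takes $O(\log n)$ products of $B$ and of diagonal matrices with vectors.*

*Proof Sketch.* We use a resolvent to build convex functions $G_t$ whose derivative in $t$ at zero is $F$. Lemma 1 turns this derivative into a signed combination of convex functions. ∎

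### 4.2 Bounding Coefficients by the Hessian

To compare $\operatorname{Tr}\Lambda$ with $\nu$, we use the seminorm
$$[p]=\max\{\|H_p(z)\|_*:\ z\text{ complex},\ \|z\|_\infty\le1\}.$$

**Lemma 2.** *Let $P$ be a polynomial of degree at most $d$ with values in a complex normed space, and let $\|P\|\le1$ on $Q$. Its homogeneous part of degree $j$ satisfies $\|P_j(z)\|\le C_d\|z\|_\infty^j$ for all complex $z$.*

Let $a=(a_1,\dots,a_m)$ consist of positive integers with sum at most $d$, where $m\le k$. For distinct indices, let $T^a_{i_1\dots i_m}$ be the coefficient of $x_{i_1}^{a_1}\cdots x_{i_m}^{a_m}$ in $f$. Set all other entries of $T^a$ to zero. In $m$ blocks of $n$ variables, define
$$F_a(x^{(1)},\dots,x^{(m)})=\sum_{i_1,\dots,i_m}T^a_{i_1\dots i_m}\prod_{t=1}^m\big(x^{(t)}_{i_t}\big)^{a_t}.$$
Each monomial of $f$ occurs once for each ordering of its variables. Hence, with $m$ the length of $a$,
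$$f(x)=f(0)+\sum_a\frac1{m!}F_a(x,\dots,x). \tag{3}$$

**Lemma 3.** *We have $[F_a]\le(2m)^m[f]$.*

**Lemma 4.** *Let $A_\alpha$, $\alpha\in\{1,\dots,n\}^p$, be real symmetric matrices. Suppose that for each row $i$ there is a set $N_i$ of at most $D$ indices such that row $i$ of $A_\alpha$ vanishes unless $\alpha\in N_i^p$. Then*
$$\sum_\alpha\|A_\alpha\|_*\le(c_0\sqrt D)^p\max_{v^{(1)},\dots,v^{(p)}\in Q}\Big\|\sum_\alpha v^{(1)}_{\alpha_1}\cdots v^{(p)}_{\alpha_p}A_\alpha\Big\|_*.$$

### 4.3 The Approximation Guarantee and Its Complexity

**Theorem 6 (Res-Local).** *Let $f$ have degree $d$, order $k$ and neighbor bound $D$, and let $\Gamma$ have aspect ratio $\Theta$. Given rational data, a deterministic algorithm returns a polynomial dcd $h$ of degree $O(d\log n)$ with*
$$\kappa(h)\le R\,\nu\le R\,\kappa^*,\qquad R=C_d\,\Theta^{d-2}D^{(k-2)/2}\min\{\sqrt D,\log n\}.$$
*The running time is $C_d$ times a fixed polynomial in the input length. The output is an arithmetic circuit of size at most $C_d(n^2+\|f\|_0\log n)$.*

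*Proof Sketch.* The multilinear pieces in (3) have quadratic controls. For every other piece, the diagonal of the Hessian bounds $\|T^a\|_Q$. We then either control each monomial separately, or flatten $T^a$ and apply Theorems 1 and 5. ∎

By (2), the objective of Murti et al. satisfies
$$\rho(h)\le R\big(2\rho^*+\max_\Gamma\Delta f\big).$$
This is a purely multiplicative guarantee whenever $\Delta f\le0$, for instance for multilinear $f$. Their shape-from-shading potentials have $d=4$, $k=3$, $D=6$ and $\Theta=1$, so $R$ is an absolute constant there.

## 5 LIMITS ON CONSTRUCTING DC DECOMPOSITIONS

Throughout this section, $\Gamma=Q$. The proofs are again in Appendix B.

### 5.1 The Size of the Optimal Curvature

We first bound $\kappa^*$ from above, with no claim of efficiency.

**Theorem 7.** *Every polynomial $f$ of degree at most $d$ satisfies $\kappa^*\le C_d(\log n)^{2d}\max_Q|f|$.*

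Lower bounds come from increasing chains of points.

**Lemma 5.** *Let $f$ be even in each variable, let $s\in C^2$ control $f$, and put $I(s)=\mathbb E\,s(\varepsilon/2)-s(0)$. For every entrywise increasing chain $0=a^0\le a^1\le\dots\le a^l\le\frac12\mathbf 1$,*
$$\sum_{j=1}^l|f(a^j)-f(a^{j-1})|\le I(s)\le\tfrac14\max_Q\Delta s.$$

**Theorem 8.** *The pairwise quartic $f(x,y)=\sum_{i\ne j}x_i^2y_j^2/(i-j)$ in $2n$ variables has $\nu\le12\pi n$ and $\kappa^*\ge\frac14\ln(n!)$. Hence, for fixed $d\ge4$, the largest value of $\kappa^*/\nu$ over pairwise polynomials has order exactly $\log n$.*

### 5.2 The Loss of Handelman-based Constructions

For a $k$-tensor $T$, define
$$f_T=T\big(x^{(1)}\circ x^{(1)},\dots,x^{(k)}\circ x^{(k)}\big).$$
This polynomial has $kn$ variables, order $k$ and degree $2k$. Theorem 7 gives
$$\kappa^*(f_T)\le C_k(\log n)^{4k}\|T\|_Q. \tag{4}$$

**Theorem 9.** *For all $k,n\ge2$ there is a tensor $T$ such that every dcd $h$ of $f_T$ with Handelman level $r$ satisfies*
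$$\frac{\kappa(h)}{\kappa^*}\ge\frac{n^{(k-1)/2}}{C_k\,r^{k-1}(\log n)^{4k}}.$$
*For $k=2$, the same bound with $r=1$ holds for every polynomial dcd of degree at most five.*

Thus SDP-Local and DD-Local need level $\tilde\Omega(\sqrt n)$ to match Res-Local on pairwise quartics. The last assertion covers the degree-preserving programs of Ahmadi and Hall (2018), including their exact NP-hard formulation.

### 5.3 Hardness for Larger Cliques

**Theorem 10.** *Fix $k\ge2$ and let $R\le n^{O(1)}$. Suppose that a polynomial-time algorithm returns, for every $f_T$, a dcd $h$ with $\kappa(h)\le R\kappa^*$ that can be evaluated in polynomial time. Then $\|T\|_Q$ can be approximated within $C_kR(\log n)^{4k}$ in randomized polynomial time.*

*In particular, for order three and degree six, no such algorithm has $R=2^{(\log n)^{1-\epsilon}}$ with fixed $\epsilon>0$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{(\log n)^{O(1)}})$.*

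For $k=3$, the ratio of Res-Local matches, up to logarithms, the ratio $O(\sqrt{n/\log n})$ that Khot and Naor (2008) obtain for $\|T\|_Q$.

## 6 CONCLUSIONS

We have given a polynomial-time construction of local dcds with an approximation guarantee. On a cube, the guarantee is logarithmic for pairwise MRFs, while nothing comparable is possible for cliques of size three under a standard assumption.

Res-Local uses semidefinite programming. We have not optimized $C_d$ or run experiments. We leave open whether pairwise MRFs admit a constant ratio against $\kappa^*$, what the best ratio is for $k\ge3$, and how far the dependence on $\Theta$ can be reduced.

# APPENDIX

## A RELATED WORK

### A.1 Constructing DC Decompositions

Bomze and Locatelli (2004) treat quadratics, for which the spectral decomposition attains $\kappa^*=\nu$. Wang et al. (2014), Ahmadi and Hall (2018) and Niu (2018) construct polynomial dcds on $\mathbb R^n$. Pirani (2026) minimizes the dimension of the span of the Hessian ranges. Diagonal quadratic shifts, which we use when $D$ is small, are the basis of the αBB method (Adjiman et al., 1998).

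The closest work is Murti et al. (2024), from which we take the problem. We do not use their Theorem 5 on undominated dcds, because a minimizer of $\rho$ can be dominated. For $f=x^3$ on $[-1,1]$, the dcds with $h''=5-x$ and $h''=3-3x$ both attain $\rho^*=6$, and their difference is convex and not affine.

### A.2 Sources of the Techniques

The monotonicity and convexity of resolvents go back to Löwner and Kraus. Lemma 1 is a classical central difference rule. Lemma 2 and decoupling by random partitions are standard.

Reducing a multilinear form to Grothendieck's inequality through random signs follows Khot and Naor (2008) and He et al. (2013); see also Hsieh et al. (2024). Those works bound the maximum of a polynomial, whereas we must produce a convex function that controls it at every point.

The construction of control functions from martingales in Theorem 7 adapts Lemma 2.4 of Kalton et al. (2008). The Dirichlet kernel in that proof and the Hilbert matrix in Theorem 8 are classical tools for triangular truncation; see Kwapień and Pełczyński (1970). The signed densities in Theorem 9 are pseudo-distributions of the kind used in Sherali–Adams lower bounds.

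## B PROOFS OF MAIN RESULTS

### Proof of Lemma 1

Put $o_j=2j-1$. The function $(p(t)-p(-t))/(2t)$ is a polynomial of degree less than $N$ in $t^2$, with value $p'(0)$ at zero. Lagrange interpolation gives
$$p'(0)=\sum_{j=1}^N\gamma_j\frac{p(o_j)-p(-o_j)}{2o_j},\qquad\gamma_j=\prod_{i\le N,\ i\ne j}\Big(1-\frac{o_j^2}{o_i^2}\Big)^{-1}.$$
Including the factors with $i>N$ increases $|\gamma_j|$. Differentiating $\cos(\pi t/2)=\prod_{i\ge1}(1-t^2/o_i^2)$ at $o_j$ therefore gives $|\gamma_j|\le4/(\pi o_j)$. The absolute weights sum to at most $(4/\pi)\sum_jo_j^{-2}\le\pi/2$. Apply this rule to $t\mapsto p(t/(8N))$ and multiply by $8N$. ∎

### Proof of Theorem 5

**Step 1: Convex features.** Let $P_p$ be the coordinate projection onto the variables of the monomial $z_p$. Define
$$u_{p,\pm}(x)=\frac{d^2|P_px|^2\pm z_p(x)}{9d^3}.$$
On $Q$ we have $|\nabla z_p|\le d$ and $\|H_{z_p}\|\le d^2$. The numerator thus has Hessian between $d^2P_p$ and $3d^2P_p$. Its gradient lies in the range of $P_p$ and has norm at most $3d^{5/2}$. So every feature $u$ satisfies, on $Q$,
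$$|u|\le1,\qquad\nabla u\nabla u^\top\preceq H_u,\qquad\Delta u\le1. \tag{5}$$

With $\gamma=9d^3/2$, we have $z_p=\gamma(u_{p,+}-u_{p,-})$. Let $\mathbf u$ be the vector of features, and put
$$\bar B=\gamma^2B\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad W=2\gamma^2\Lambda\otimes I_2,\qquad\tau=\operatorname{Tr}W=81d^6\operatorname{Tr}\Lambda.$$
Then $F=\mathbf u^\top\bar B\mathbf u$ and $W\succeq\pm\bar B$.

**Step 2: A convex family.** Set $K=W^{-1/2}\bar BW^{-1/2}$, $b=W^{1/2}\mathbf 1$ and $U=\operatorname{diag}(\mathbf u(x))$. Then $\|K\|\le1$, $\|U\|\le1$ and $|b|^2=\tau$. For $|t|\le1/4$, let $\Omega=(I-tKU)^{-1}$, so that $\|\Omega\|\le4/3$. Define
$$G_t(x)=b^\top U\Omega b=\sum_{j\ge0}t^jq_j(x),\qquad q_j=b^\top U(KU)^jb.$$
Note that $q_1=F$.

Let primes denote derivatives in $x$ along a unit vector, and put $r=\Omega b$. We have $\Omega'=t\Omega KU'\Omega$ and $\Omega^\top=I+tU\Omega K$. Consequently,
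$$G_t'=r^\top U'r,\qquad G_t''=r^\top U''r+2t\,(U'r)^\top\Omega K\,(U'r).$$
By (5), $|U'r|^2\le r^\top U''r$. Also $2|t|\,\|\Omega K\|\le2/3$. Hence
$$0\le G_t''\le\tfrac53\,r^\top U''r.$$
So $G_t$ is convex on $Q$. Summing over coordinate directions and using (5) gives $\Delta G_t\le\frac53|r|^2\le3\tau$.

**Step 3: Truncation.** By (5), $\|U'\|\le1$ and $\|U''\|\le1$. The product rule gives $|q_j''|\le(j+1)^2\tau\le\frac94\,2^j\tau$. Let $N=\lceil\log n\rceil$. The Hessian of $\sum_{j>2N}t^jq_j$ then has norm at most $\frac94\,4^{-N}\tau\le3\tau/n$. Therefore
$$\hat G_t(x)=\sum_{j=0}^{2N}t^jq_j(x)+\frac{3\tau}{2n}|x|^2$$
is convex on $Q$, with $\Delta\hat G_t\le9\tau$.

**Step 4: Differentiation in $t$.** Lemma 1 gives the exact identity $F=\sum_lw_l\hat G_{t_l}$. Define
$$s=\sum_l|w_l|\,\hat G_{t_l}.$$
Then $s\pm F=\sum_l(|w_l|\pm w_l)\hat G_{t_l}$ is convex, and $\Delta s\le36\pi N\tau$. The degree of $s$ is at most $(2N+1)d$.

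Finally, $q_j=\mathbf 1^\top WU(W^{-1}\bar BU)^j\mathbf 1$. So $2N$ products with $\bar B$ evaluate all the $q_j$, and $s$ is rational when $B$ and $\Lambda$ are. ∎

### Proof of Lemma 2

For $x\in Q$, interpolate $t\mapsto P(tx)$ at $d+1$ fixed nodes of $[-1,1]$. This gives $\|P_j(x)\|\le C_d$. For complex $z$ with $\|z\|_\infty\le1$, use
$$P_j(z)=\frac{2^j}{2\pi}\int_0^{2\pi}e^{\mathrm ij\theta}P_j\big(\operatorname{Re}(e^{-\mathrm i\theta}z)\big)\,d\theta.$$
Homogeneity gives the general case. ∎

### Proof of Lemma 3

Fix a coloring $\chi:\{1,\dots,n\}\to\{1,\dots,m\}$. Let $f_\chi$ be the sum of the terms $T^a_{i_1\dots i_m}x_{i_1}^{a_1}\cdots x_{i_m}^{a_m}$ with $\chi(i_t)=t$ for every $t$.

Take independent angles $\theta_t$ and $\psi_i$, where $\theta_t$ is uniform and $\psi_i$ has density $(1+\cos(a_{\chi(i)}\psi))/(2\pi)$. Put $\xi_i=e^{\mathrm i(\theta_{\chi(i)}+\psi_i)}$. We claim that
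$$\mathbb E\big[e^{-\mathrm i\sum_ta_t\theta_t}f(\xi\circ x)\big]=2^{-m}f_\chi(x).$$
Averaging over $\psi$ keeps a monomial only if each of its variables $x_i$ has exponent $a_{\chi(i)}$, and contributes a factor $1/2$ per variable. Averaging over $\theta$ then requires exactly one variable of each color. This proves the claim.

The substitution $x\mapsto\xi\circ x$ preserves the unit polydisc and multiplies the Hessian on both sides by a unitary matrix. Hence $[f_\chi]\le2^m[f]$.

For a uniformly random coloring, $F_a=m^m\,\mathbb E_\chi f_\chi(x^\chi)$, where $x_i^\chi=x_i^{(\chi(i))}$. Renaming variables and adding unused ones preserves the seminorm, which completes the proof. ∎

### Proof of Lemma 4

The case $p=0$ is trivial. For $p=1$, take $U_l=\operatorname{sign}(A_l)$, with value zero on the kernel. Then $U_l^2$ is the projection onto the range of $A_l$, so it is at most the coordinate projection onto the nonzero rows of $A_l$. Thus $\sum_lU_l^2\preceq DI$, and Theorem 2 gives
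$$\sum_l\|A_l\|_*\le c_0\sqrt D\ \mathbb E\Big\|\sum_l\varepsilon_lA_l\Big\|_*.$$
Fixing some indices of $\alpha$, or summing them against signs, preserves the support hypothesis. Apply the last inequality to the $p$ indices in turn, and bound the final expectation by the maximum. ∎

### Proof of Theorem 6

**Step 1: Normalization.** Compute the least and greatest values $\underline x_j,\overline x_j$ of each coordinate on $\Gamma$. In the variables $y=c/r$ and $\sigma=1/r\ge0$, the aspect ratio is the least $\Theta$ satisfying
$$a_i^\top y+b_i\sigma\ge\|a_i\|_1,\qquad y_j-\Theta\le\sigma\underline x_j,\qquad\sigma\overline x_j\le y_j+\Theta.$$
This is a linear program, and boundedness of $\Gamma$ excludes $\sigma=0$.

Translate and dilate so that $\Theta^{-1}Q\subseteq\Gamma\subseteq Q$. This multiplies all Hessians by the same scalar. It does not increase $k$ or $D$, and it multiplies $\|f\|_0$ by at most $2^d$. Since $H_f$ has degree at most $d-2$, Lemmas 2 and 3 give
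$$[F_a]\le C_d\Theta^{d-2}\nu. \tag{6}$$
We now construct a control $s_a$ of each $F_a$ on its cube, with
$$\Delta s_a\le C_dD^{(k-2)/2}\min\{\sqrt D,\log n\}\,[F_a]. \tag{7}$$

**Step 2: Multilinear pieces.** Let $a=(1,\dots,1)$. For $m=1$, take $s_a=0$.

For $m\ge2$, fix blocks $t<t'$, and let $\alpha$ select one coordinate in each other block. Replacing those blocks by the corresponding unit vectors leaves a bilinear form. Let $A^{tt'}_\alpha$ be its Hessian, padded with zeros, and let $x_\alpha$ be the product of the selected coordinates. Then
$$H_{F_a}(x)=\sum_{t<t'}\sum_\alpha x_\alpha A^{tt'}_\alpha.$$
Since $|x_\alpha|\le1$, the quadratic $s_a$ with Hessian $\sum_{t<t'}\sum_\alpha|A^{tt'}_\alpha|$ controls $F_a$.

Setting $x^{(t)}=x^{(t')}=0$ removes every pair except $(t,t')$ from the formula for $H_{F_a}$. Hence $\|\sum_\alpha x_\alpha A_\alpha^{tt'}\|_*\le[F_a]$ on the cube. A row belonging to coordinate $i$ is nonzero only when all entries of $\alpha$ are neighbors of $i$. Lemma 4 gives $\Delta s_a\le C_dD^{(m-2)/2}[F_a]$, which implies (7).

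**Step 3: The other pieces.** Permute the blocks so that $a_1\ge2$, and write $T=T^a$. Given $v^{(2)},\dots,v^{(m)}\in Q$, take $x^{(1)}=\mathbf 1$, and let $x^{(t)}$ be an entrywise complex $a_t$-th root of $v^{(t)}$. The diagonal entries of $H_{F_a}(x)$ in the first block are
$$a_1(a_1-1)\,T(e_i,v^{(2)},\dots,v^{(m)}).$$
The nuclear norm is at least the sum of the absolute diagonal entries, so $\|T\|_Q\le[F_a]$. We use two constructions.

*Termwise control.* A monomial with coefficient $c$ is controlled by $\frac12|c|d^2|Px|^2$, where $P$ projects onto its variables. The sum of these controls has Laplacian at most $d^3\|T\|_1$. Lemma 4, applied to $A_\alpha=\operatorname{diag}_i(T_{i\alpha})$, gives
$$\|T\|_1\le C_dD^{(m-1)/2}\|T\|_Q.$$
This proves (7) when $m=1$ or $\sqrt D\le\log n$.

*Resolvent control.* In the remaining case, flatten $T$ to the matrix $M_{j,(i,\alpha)}=T_{ji\alpha}$, and delete its zero rows and columns. For $v\in Q$, apply Lemma 4 to $A_\alpha=\operatorname{diag}_i(\sum_jv_jT_{ji\alpha})$. This gives
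$$\|M\|_Q=\max_{v\in Q}\sum_{i,\alpha}\Big|\sum_jv_jT_{ji\alpha}\Big|\le C_dD^{(m-2)/2}\|T\|_Q.$$
We have $F_a=z^\top Bz$ with $B$ as in Theorem 1. Here $z$ lists the monomials $(x^{(1)}_j)^{a_1}$ that index the rows of $M$, followed by the monomials in the other blocks that index its columns.

Theorem 1 gives a diagonal $\Lambda\succeq\pm B$ of trace at most $2\|M\|_Q$. It is positive definite because $B$ has no zero row. Theorem 5, in $mn$ variables, now proves (7).

**Step 4: Assembly.** By (3), $s(x)=\sum_as_a(x,\dots,x)/m!$ controls $f$ on $Q$. There are fewer than $2^d$ tuples $a$. Since $H_{s_a}\succeq0$, the Cauchy–Schwarz inequality shows that identifying the $m$ blocks multiplies the Laplacian by at most $m$. So (6) and (7) give $\Delta s\le R\nu$. Return $h=(s-f)/2$ in the original coordinates, and use (1).

**Step 5: Cost.** There are at most $C_d\|f\|_0$ nonzero matrices $A^{tt'}_\alpha$, and each $B$ has at most $C_d\|f\|_0$ nonzero entries.

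In place of $|A|$, it suffices to find a rational $P\succeq\pm A$ of trace at most twice the minimum, which is $\|A\|_*$. It likewise suffices to find a rational feasible $\Lambda$ of trace at most twice the minimum. Scale the largest absolute input entry to one. Each of these semidefinite programs then has optimum at least one, and a polynomially bounded multiple of $I$ is feasible with unit slack. The ellipsoid method finds the required points in polynomial time, with an exponent independent of $d$.

All other steps are explicit. The quadratic controls need $C_dn^2$ gates. The resolvent controls and $f$ need $C_d(n+\|f\|_0\log n)$ gates. ∎

### Proof of Theorem 7

Assume $\max_Q|f|=1$, and put $N=4+\lceil\log n\rceil$. Let $\xi$ have independent coordinates with the $C^3$ density $p(t)=c(1-t^2)_+^N$. Since $1-t^2\ge1-|t|$ on $[-1,1]$, we have $c\le(N+1)/2$. Define $\mathcal A\psi(x)=\mathbb E\,\psi(x+\xi)$.

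On polynomials of degree at most $d$, with the maximum norm on $Q$, Lemma 2 bounds the norm of $\mathcal A$ by $C_d$. The operator $I-\mathcal A$ lowers the degree, so $\mathcal A^{-1}=\sum_{j=0}^d(I-\mathcal A)^j$. Thus $\varphi=\mathcal A^{-2}f$ is a polynomial bounded by $C_d$ on $5Q$. We find an approximate control of $\varphi$ and smooth it twice.

**Step 1: A martingale bound.** Write $\delta_w\psi(x)=\frac12(\psi(x+w)+\psi(x-w))-\psi(x)$. On $5Q$, define $V_0=0$ and
$$V_{j+1}(x)=\max_{w:\ x\pm w\in5Q}\big\{V_j(x)+\delta_wV_j(x)+|\delta_w\varphi(x)|\big\}. \tag{8}$$
These functions are continuous, as one sees by writing $w_i=(5-|x_i|)y_i$ with $y\in Q$. Taking $w=0$ shows that they increase with $j$. With $J=n^7$, we claim that
$$V_J\le L:=C_d(\log n)^{2d-1}. \tag{9}$$

Start at $x$ and follow maximizers in (8), with a fair sign at each step. This gives a martingale $X_0=x,\dots,X_J$ in $5Q$ and predictable signs $\sigma_j$ such that
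$$V_J(x)=\mathbb E\sum_{j=1}^J\sigma_j\big(\varphi(X_j)-\varphi(X_{j-1})\big).$$
Put $Y_0=x$ and $Y_j=X_j-X_{j-1}$. Consider the homogeneous part $\varphi_m$ of degree $m\ge1$, and its symmetric $m$-linear form $T$. By Lemma 2 and polarization, $|T|\le C_d$ on products of complex unit polydiscs. Telescoping writes $\varphi_m(X_j)-\varphi_m(X_{j-1})$ as a sum of $m$ terms
$$T(Y_j,X_{j-b_2},\dots,X_{j-b_m}),$$
with shifts $b_t\in\{0,1\}$ that do not depend on $j$.

Define
$$Z(\theta)=\sum_{l=0}^Je^{\mathrm il\theta}Y_l,\qquad\tilde Z(\theta)=\sum_{j=1}^J\sigma_je^{-\mathrm ij\theta}Y_j,\qquad\mathcal D(\theta)=\sum_{l=0}^Je^{\mathrm il\theta}.$$
All angular integrals below use the uniform probability measure. For $0\le j\le J$, we have $X_j=\int Z(\theta)\mathcal D(\theta)e^{-\mathrm ij\theta}\,d\theta$. Therefore
$$\sum_j\sigma_jT(Y_j,X_{j-b_2},\dots,X_{j-b_m})=\int T\big(\tilde Z(\theta_2+\dots+\theta_m),Z(\theta_2),\dots,Z(\theta_m)\big)\prod_{t=2}^m\mathcal D(\theta_t)e^{\mathrm ib_t\theta_t}\,d\theta_t.$$

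Let $q=d+\lceil\log n\rceil$. Apply Theorem 3 to real and imaginary parts. Each coordinate of $Z(\theta)$ and $\tilde Z(\theta)$ has $L^q$ norm at most $10q$. Their maximum norms thus have $L^q$ norm at most $10qn^{1/q}\le20q$. Hölder's inequality and the Dirichlet kernel estimate $\int|\mathcal D|=O(\log J)$ bound the expectation of the last display by $C_dq^m(\log J)^{m-1}$. Summing over the terms proves (9).

**Step 2: Exact convexity.** Let $\Phi=-J^{-1}\sum_{j<J}V_j$, so that $|\Phi|\le L$. Averaging (8) over $j<J$ gives
$$\delta_w(\Phi\pm\varphi)(x)\ge-L/J\qquad\text{whenever }x\pm w\in5Q.$$
The functions $\Psi_\pm=\mathcal A(\Phi\pm\varphi)$ satisfy the same inequality on $4Q$.

For $l\le3$ we have $\|p^{(l)}\|_{L^1}=O(N^{l+1})$. Every third partial derivative of the product density thus has $L^1$ norm $O(N^6)$. So the third derivatives of $\Psi_\pm$ along unit vectors are bounded by $C_dLn^{3/2}N^6\le C_dLn^2$.

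Taylor's formula with $|w|=n^{-3}$ now gives, on $3Q$,
$$H_{\Psi_\pm}\succeq-\big(2Ln^6/J+C_dL/n\big)I\succeq-(C_dL/n)I.$$
Hence $s_1=\mathcal A\Phi+C_dL|x|^2/n$ controls $\mathcal A\varphi$ on $3Q$, and $|s_1|\le C_dL$ there.

**Step 3: The Laplacian.** For $x\in2Q$ and $y\in Q$, convexity gives $\nabla s_1(x)^\top y\le s_1(x+y)-s_1(x)$. So $\|\nabla s_1\|_1\le C_dL$ on $2Q$.

The function $s=\mathcal As_1$ controls $\mathcal A^2\varphi=f$ on $Q$. Integration by parts gives, for $x\in Q$,
$$\Delta s(x)=\mathbb E\sum_i\frac{2N\xi_i}{1-\xi_i^2}\,\partial_is_1(x+\xi)\le C_dLN\ \mathbb E\max_i\frac1{1-\xi_i^2}.$$
Since $\mathbb E(1-\xi_i^2)^{-N}=2c\le N+1$, the last expectation is at most $(n(N+1))^{1/N}\le4$. Thus $\Delta s\le C_d(\log n)^{2d}$. ∎

### Proof of Lemma 5

Put $S(a)=\mathbb E\,s(\varepsilon\circ a)$. The functions $S\pm f$ are convex and even in each variable. They are therefore nondecreasing in each variable on $[0,1]^n$, and so is $S$. Hence $|f(a^j)-f(a^{j-1})|\le S(a^j)-S(a^{j-1})$. Summing proves the first inequality.

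Let $X$ be uniform on $Q$. Jensen's inequality, conditional on the signs of $X$, gives $\mathbb E\,s(\varepsilon/2)\le\mathbb E\,s(X)$. Integration by parts and $\partial_{ii}s\ge0$ give
$$\frac d{dt}\mathbb E\,s(tX)=t\sum_i\mathbb E\Big[\frac{1-X_i^2}2\,\partial_{ii}s(tX)\Big]\le\frac t2\max_Q\Delta s.$$
Integrate over $t\in[0,1]$. ∎

### Proof of Theorem 8

Let $M_{ij}=1/(i-j)$ for $i\ne j$, with zero diagonal. Hilbert's inequality gives $\|M\|\le\pi$. The diagonal blocks of $H_f$ are $2\operatorname{diag}(M(y\circ y))$ and $2\operatorname{diag}(M^\top(x\circ x))$, each of nuclear norm at most $2\pi n$. The other blocks are $4\operatorname{diag}(x)M\operatorname{diag}(y)$ and its transpose, each of nuclear norm at most $4\pi n$. Hence $\nu\le12\pi n$.

Raise the coordinates from $0$ to $1/2$ in the order $y_1,x_1,y_2,x_2,\dots$. Raising $x_i$ changes $f$ by $\frac1{16}\sum_{j<i}1/(i-j)\ge\frac1{16}\ln i$. Lemma 5 gives $\kappa^*\ge\frac14\ln(n!)$. Theorem 6 supplies the matching upper bound on $\kappa^*/\nu$. ∎

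### Proof of Theorem 9

Choose the entries of $T$ as independent signs. Hoeffding's inequality and a union bound over $2^{kn}$ vertices show that some choice has $\|T\|_Q\le C_kn^{(k+1)/2}$. Fix that choice. By (4), it suffices to prove
$$\kappa(h)\ge2n^k/(2r)^{k-1}. \tag{10}$$

Let the coordinates of $x$ independently take the values $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. Then $\eta=2x\circ x-\mathbf 1$ consists of independent uniform signs. Put
$$\omega_i=r^{-(k-1)}\,T(e_i,\eta^{(2)},\dots,\eta^{(k)}).$$
Conditioning on at most $r$ coordinates leaves at most $r^{k-1}$ terms of this sum. The conditional expectation of $\omega_i$ therefore lies in $[-1,1]$. Consequently,
$$\mathbb E[P\,(1\pm\omega_i)]\ge0 \tag{11}$$
for every nonnegative function $P$ of at most $r$ coordinates, and for sums of such functions.

Let $\partial_{ii}$ denote the second derivative in $x_i^{(1)}$, and put $g=f_T+h$. By Definition 2, (11) applies to $\partial_{ii}g$ and $\partial_{ii}h$. Adding $\mathbb E[(1-\omega_i)\partial_{ii}g]\ge0$ and $\mathbb E[(1+\omega_i)\partial_{ii}h]\ge0$ gives
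$$\mathbb E\,\partial_{ii}(g+h)\ge\mathbb E[\omega_i\,\partial_{ii}f_T]=2\Big(\frac n{2r}\Big)^{k-1}.$$
The equality follows from
$$\partial_{ii}f_T=2\,T\Big(e_i,\frac{\mathbf 1+\eta^{(2)}}2,\dots,\frac{\mathbf 1+\eta^{(k)}}2\Big)$$
and the orthogonality of products of signs. Summing over $i$ proves (10), since the other diagonal entries of $H_{g+h}$ are nonnegative.

Now let $k=2$ and $\deg h\le5$. Each of $P=\partial_{ii}g$ and $P=\partial_{ii}h$ is nonnegative on $Q$ and has degree at most three. Conditioning on $\eta$ removes all monomials except constants and squares of single variables. Thus $\mathbb E[P\mid\eta]=\beta_0+\sum_j\beta_j\eta_j$, and nonnegativity gives $\beta_0\ge\sum_j|\beta_j|$. This is a nonnegative combination of $1$ and the functions $1\pm\eta_j$. Since $\omega_i$ depends only on $\eta$, inequality (11) holds with $r=1$, and (10) follows as before. ∎

### Proof of Theorem 10

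Assume $T\ne0$. Run the algorithm on $f_T$ and put $s=2h+f_T$. Splitting each argument of $T$ into its positive and negative parts gives
$$\max_{a\in[0,1/2]^{kn}}|f_T(a)|\ge8^{-k}\|T\|_Q.$$
Lemma 5, with a chain of one step, and (4) now give
$$8^{-k}\|T\|_Q\le I(s)\le\tfrac14\kappa(h)\le C_kR(\log n)^{4k}\|T\|_Q. \tag{12}$$

The random variable $Y=\frac12(s(\varepsilon/2)+s(-\varepsilon/2))-s(0)$ can be sampled in polynomial time and has mean $I(s)$. Since $0\preceq H_s\preceq\kappa(h)I$, inequality (12) gives
$$0\le Y\le kn\,\kappa(h)/8\le C_knR(\log n)^{4k}\,\mathbb EY.$$
By Chebyshev's inequality, polynomially many samples estimate $I(s)$ within a factor two with probability at least $2/3$. Together with (12), this proves the first assertion.

For $k=3$ and $R=2^{(\log n)^{1-\epsilon}}$, where we may assume $\epsilon<1$, the resulting ratio is $o(2^{(\log n)^{1-\epsilon/2}})$. Theorem 4 gives the second assertion. ∎
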